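\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\V}{\mathcal{V}}

\title{Sequence Masking and the Inapproximability\\ of Many-Player Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game with payoffs in $[0,1]$, every strategy profile is a $1$-approximate Nash equilibrium. For games with many players, known efficient algorithms barely improve on this: they reach regret $1-\Theta(1/k)$ with $k$ players, and uniform play reaches $1-1/m$ with $m$ actions. Whether some constant below $1$ is attainable for every number of players has been open. We show that it is not. Under the Exponential Time Hypothesis for PPAD, the best polynomial-time guarantee for $k$-player normal-form games is $1-k^{-\Theta(1)}$, and graphical games admit no constant guarantee below $1$. The proof is a gap amplification by \emph{sequence masking}: an action is a sequence of moves in a two-player game, and it earns nothing unless every move improves on a suitably reweighted population of opponents. A second construction gives the exact threshold for a fixed number of actions. Unconditionally, for every $m\ge2$ and $\gamma>0$, regret $1-1/m-\gamma$ in $n$-player games requires $2^{\Omega(n)}$ randomized payoff queries. Under the PCP hypothesis for PPAD, the same regret is PPAD-hard in bounded-degree graphical games.
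\end{abstract}

\section{Introduction}
\label{sec:intro}

An $\eps$-Nash equilibrium is a profile of mixed strategies in which no player can gain more than $\eps$ by deviating. For two players, $\eps=1/3+\delta$ is attainable in polynomial time for every $\delta>0$ \citep{dfm}, while some small constant requires quasi-polynomial time under the Exponential Time Hypothesis (ETH) for PPAD \citep{rub}.

With more players, the known bounds drift apart in three standard models. \textbf{(i) Normal-form games:} regret $1-1/k$ is attainable with $k$ players, and strategies of constant support cannot do better \citep{bgr,hrs}. A guarantee $\alpha$ for $k-1$ players gives $1/(2-\alpha)$ for $k$ players \citep{bbm}, so the three-player algorithm of \citet{lld} yields $1-1/(k-1)+\delta$. These guarantees tend to $1$, but the hardness constant inherited from two players stays small. \textbf{(ii) Graphical games:} \citet{dfhm} prove that the threshold is exactly $1/2$ with two actions. They leave open the threshold for more actions, and in particular whether $1/2$ can always be reached, as it essentially can in polymatrix games \citep{dfss}. \textbf{(iii) Payoff queries:} randomized algorithms need exponentially many queries at a small constant regret \citep{bab,cct,rub}. The bounds we know of at large regret concern deterministic algorithms \citep{hn,gk}. Those bounds hold even for approximate correlated equilibria, which randomized algorithms find quickly.

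What is missing is a way to turn a small regret into one near $1$. We take the idea from work on reinforcement learning for language models. \citet{trm} stress that modest per-token probability ratios multiply into a large sequence-level ratio. Their Trust Region Masking therefore keeps or discards a whole sequence according to its worst token. They note that acceptance then decays exponentially with length, and treat this as a bias to be corrected. Here that decay is the amplifier. We make the mask the payoff of a game, and arrange that a typical sequence of the population is rejected while a sequence of best responses is accepted.

This leads to two results.
\begin{enumerate}
\item \textbf{The threshold for $k$ players (Section~\ref{sec:mask}):} Finding a $2\eps$-equilibrium of a two-player game reduces to finding a $(1-k^{-\eps/12})$-equilibrium of a symmetric $k$-player game. Under ETH for PPAD, the best polynomial-time guarantee is therefore $1-k^{-\Theta(1)}$.
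\item \textbf{The threshold for $m$ actions (Section~\ref{sec:few}):} Beating uniform play by any constant is as hard as finding an approximate Brouwer fixed point in Euclidean norm. This gives the exact threshold $1-1/m$ for randomized queries, and conditionally for graphical games.
\end{enumerate}

Several other ingredients are borrowed. Our reweighting step is the replicator update, implemented by pairwise imitation in the manner of \citet{schlag}. The recursive filtering of samples and the potential argument come from boosting \citep{schapire,fs}. Replacing a player by a team is used by \citet{bpr}, \citet{cct} and \citet{dfhm}, among others. Placing a hard game at every stage of a sequence appears in the lower bounds of \citet{fgk} for Markov games. The second construction is indebted to \citet{grrs}, who apply a hard fixed-point instance repeatedly to limit how many colors meet in a Sperner coloring.

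\section{Background and Problem Setup}
\label{sec:background}

\subsection{Games and Regret}

All payoffs lie in $[0,1]$. For a profile $x=(x_i)$ of independent mixed strategies, the regret of player $i$ is
\[
\reg_i(x)=\max_a u_i(a,x_{-i})-u_i(x).
\]
The profile is an \emph{$\eps$-Nash equilibrium} ($\eps$-NE) if $\reg_i(x)\le\eps$ for all $i$. With $m$ actions, uniform play earns at least a $1/m$ fraction of the best-response payoff, so it is a $(1-1/m)$-NE.

A \emph{normal-form} game is given by its full rational payoff tables. In a \emph{graphical} game the players are the vertices of a graph, and each payoff is a table indexed by the actions of a player and its neighbors. A \emph{payoff query} returns all payoffs at one pure profile. Randomized query algorithms must succeed with probability $2/3$. We write $\|\cdot\|$ for the Euclidean norm and $\clip(z)=\min(1,\max(0,z))$.

\subsection{Sources of Hardness}

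ETH for PPAD asserts that End-of-the-Line instances of size $n$ require time $2^{\widetilde\Omega(n)}$ \citep{bpr}. We use two published results.

\begin{fact}[\citealp{rub}]
\label{fact:bimatrix}
There is a constant $\eps_0>0$ such that, under ETH for PPAD, finding an $\eps_0$-NE of a $q\times q$ two-player game requires time $q^{\log^{1-o(1)}q}$.
\end{fact}

\begin{fact}[\citealp{rub}]
\label{fact:brouwer}
There are constants $\eps_1,L>0$ with the following property. Given oracle access to a map $f:[0,1]^N\to[0,1]^N$ that is $L$-Lipschitz in Euclidean norm, a randomized algorithm needs $2^{\Omega(N)}$ queries to find $p$ with $\|f(p)-p\|\le\eps_1\sqrt N$.
\end{fact}

One conclusion uses the following form of the PCP conjecture for PPAD \citep{bpr,rub}. We need no bound on the size of the reduction beyond a polynomial one.

\begin{hypothesis}[PCP for PPAD]
\label{hyp:pcp}
For some constants $\eps_2,\delta,D>0$, it is PPAD-hard to find, in a two-action graphical game of maximum degree $D$, a profile in which all but a $\delta$ fraction of the players have regret at most $\eps_2$.
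\end{hypothesis}

\section{Theoretical Analysis}
\label{sec:theory}

This section states two unconditional reductions and the thresholds they imply. The games are built in Sections~\ref{sec:mask} and~\ref{sec:few}, and the longer proofs appear in the appendices.

\subsection{Two Amplification Theorems}

\begin{theorem}[Amplification with $k$ Players]
\label{thm:players}
For every rational $\eps\in(0,1]$ there is $k_0$ such that the following holds for each fixed $k\ge k_0$. Finding a $2\eps$-NE of a $q\times q$ two-player game reduces in polynomial time to finding a $(1-k^{-\eps/12})$-NE of a symmetric $k$-player normal-form game with $q^{O(\log k)}$ actions. The latter equilibrium need not be symmetric.
\end{theorem}

\begin{theorem}[Amplification with $m$ Actions]
\label{thm:actions}
Fix $m\ge2$, $L>0$, and rationals $\eps\in(0,1]$ and $\gamma\in(0,1-1/m)$. There are integers $\kappa,T$, depending only on these parameters, such that every $L$-Lipschitz $f:[0,1]^N\to[0,1]^N$ defines a game with $\kappa N$ players and $m$ actions each, with the following properties.
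\begin{enumerate}
\item \textbf{Evaluation:} All payoffs at a pure profile can be computed with $T$ evaluations of $f$.
\item \textbf{Decoding:} From any $(1-1/m-\gamma)$-NE, a further $T$ evaluations yield $p$ with $\|f(p)-p\|\le\eps\sqrt N$.
\item \textbf{Locality:} If each $f_i$ depends only on the closed neighborhood of $i$ in a graph of maximum degree $D$, the game is graphical with degree at most $\kappa(D+1)^T$.
\end{enumerate}
\end{theorem}

\subsection{The Approximation Thresholds}

Let $\eps^*(k)$ be the infimum of those $\eps$ for which an $\eps$-NE of a $k$-player normal-form game can be found in polynomial time. The polynomial may depend on $k$.

\begin{theorem}[Thresholds]
\label{thm:thresholds}
\leavevmode
\begin{enumerate}
\item Under ETH for PPAD, there is $c>0$ such that for all sufficiently large $k$,
\[
\boxed{\,1-k^{-c}\ \le\ \eps^*(k)\ \le\ 1-k^{-1}.\,}
\]
Indeed, for such a fixed $k$ and $m$ actions per player, regret $1-k^{-c}$ requires time $m^{\log^{1-o(1)}m}$. Consequently, no constant $\eps<1$ is attainable in polynomial time for all graphical games.
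\item For all constants $m\ge2$ and $\gamma\in(0,1-1/m)$, finding a $(1-1/m-\gamma)$-NE of an $n$-player $m$-action game requires $2^{\Omega(n)}$ randomized payoff queries. Regret $1-1/m$ requires no queries.
\item Under Hypothesis~\ref{hyp:pcp}, for the same $m$ and $\gamma$, finding a $(1-1/m-\gamma)$-NE is PPAD-hard in $m$-action graphical games of some constant degree $d(m,\gamma)$.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\caption{Regret levels known to be attainable or hard. Here $\gamma>0$ is an arbitrarily small constant. The earlier graphical bound is PPAD-hardness with no further hypothesis.}
\smallskip
\small
\begin{tabular}{lllll}
\toprule
\textbf{Model} & \textbf{Attainable} & \textbf{Hard (earlier)} & \textbf{Hard (here)} & \textbf{Assumption}\\
\midrule
Normal form, $k$ players & $1-\Theta(1/k)$ & small constant & $1-k^{-c}$ & ETH for PPAD\\
Graphical, many actions & $1$ & $1/2-\gamma$ & $1-\gamma$ & ETH for PPAD\\
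Graphical, $m$ actions & $1-1/m$ & $1/2-\gamma$ & $1-1/m-\gamma$ & PCP for PPAD\\
Queries, $m$ actions & $1-1/m$ & small constant & $1-1/m-\gamma$ & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The assumption in Part 1]
For fixed $k$ and $\eps>0$, an $\eps$-NE can be found in time $m^{O(\log m)}$ \citep{lmm}. The time bound in Part 1 is thus nearly tight. A PPAD-hardness result in its place would put all of PPAD in quasi-polynomial time.
\end{remark}

\textbf{The degree must grow as $\gamma$ shrinks.} The chain-rule and Pinsker argument that \citet{trm} apply across tokens also applies across neighbors. It gives an algorithm whenever the degree is below order $1/(m\gamma^2)$.

\begin{proposition}
In a graphical game with $m\ge2$ actions and maximum degree $d\ge1$, regret $1-1/m-1/(24\sqrt{dm})$ is attainable in polynomial time.
\end{proposition}
\begin{proof}
Let $b_i$ be a best response to uniform play and let $\alpha=1/(6\sqrt{dm})$. Player $i$ plays $b_i$ with probability $\alpha$ and uniformly otherwise. The KL divergence of this strategy from uniform is at most its $\chi^2$-divergence, which is $\alpha^2(m-1)$. By the chain rule and Pinsker's inequality, the expected payoff of each action moves by at most $\alpha\sqrt{dm/2}\le1/8$. If $u^*$ is the new best-response payoff, $b_i$ therefore earns at least $u^*-1/4$. The regret is at most
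\[
u^*-(1-\alpha)\frac{u^*}{m}-\alpha\Big(u^*-\frac14\Big)
\le(1-\alpha)\Big(1-\frac1m\Big)+\frac\alpha4
\le1-\frac1m-\frac\alpha4.\qedhere
\]
\end{proof}

\section{Sequence Masking}
\label{sec:mask}

Let $(R,C)$ be a $q\times q$ game. A \emph{token} is a pair of actions, so the vocabulary is $\V=[q]^2$. Define
\[
U\big((a,b),(a',b')\big)=\tfrac12\big(R(a,b')+C(a',b)\big),
\]
and extend $U$ bilinearly to distributions. For a distribution $\mu$ on $\V$, put
\[
\reg(\mu)=\max_{v\in\V}U(v,\mu)-U(\mu,\mu).
\]
This is the mean of the two players' regrets when they play the marginals of $\mu$ independently. Hence $\reg(\mu)\le\eps$ implies that these marginals form a $2\eps$-NE. The actions of the new game will be sequences $y\in\V^T$.

\subsection{Why Separate Tests Do Not Amplify}

\textbf{Averaging keeps the gap fixed.} If each token is paid separately and the payments are averaged, the resulting regret is the average of $T$ regrets.

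\textbf{A mask alone is defeated by correlation.} Suppose we pay only when every token improves on the population's marginal at its position. Each test rejects a constant fraction of the population. However, all $T$ tests may reject the same fraction, so acceptance need not decay with $T$.

Position $t$ must therefore be judged against the part of the population that did well at the earlier positions.

\subsection{The Reweighted Populations}

Given a distribution $P$ on $\V^T$, set $P_1=P$. For $t=1,\dots,T$, let $\mu_t$ be the law of $y_t$ under $P_t$, and define
\begin{equation}
\label{eq:update}
A_t(v)=U(v,\mu_t)-U(\mu_t,\mu_t),\qquad
\rho_t(y)=1+A_t(y_t),\qquad
P_{t+1}(y)=P_t(y)\rho_t(y).
\end{equation}
The advantage $A_t$ lies in $[-1,1]$ and has mean zero under $\mu_t$, so each $P_{t+1}$ is a probability distribution. Also $\max_vA_t(v)=\reg(\mu_t)$.

The token ratios multiply into the sequence-level ratio $P_{T+1}/P=\prod_t\rho_t$. A sequence with a positive advantage at every position has a large ratio, so such sequences must be rare under $P$. The next lemma lets a game carry out the reweighting with a number of samples that does not depend on $q$.

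\begin{lemma}[Sampling]
\label{lem:sampling}
Draw $Y,Y',Z$ independently from $P_t$. Output $Y$ with probability
\[
\tfrac12\big(1+U(Y_t,Z_t)-U(Y'_t,Z_t)\big),
\]
and output $Y'$ otherwise. The output has law $P_{t+1}$. Hence $3^{t-1}$ independent samples from $P$ yield one sample from $P_t$.
\end{lemma}

\subsection{The Masking Criterion and the Game}

Algorithm~\ref{alg:mask} estimates each advantage from $s$ pairs of samples and rejects the whole sequence if its worst token falls short. It consumes
\[
K=2s\sum_{t=1}^T3^{t-1}\le s3^T
\]
reference sequences. It is well defined for any list of references, whether or not they were drawn independently.

\begin{algorithm}[ht]
\caption{Sequence Mask}
\label{alg:mask}
\begin{algorithmic}[1]
\REQUIRE Candidate $y\in\V^T$; a list of $K$ reference sequences
\FOR{$t=1,\dots,T$}
\STATE Run the sampler for $P_t$ from Lemma~\ref{lem:sampling} $2s$ times, always on unused references
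\STATE Call the $t$-th tokens of the outputs $w_1,z_1,\dots,w_s,z_s$
\STATE $\widehat A_t\leftarrow\frac1s\sum_{\ell=1}^s\big(U(y_t,z_\ell)-U(w_\ell,z_\ell)\big)$
\ENDFOR
\STATE Accept if and only if $\min_t\widehat A_t\ge3\eps/4$
\end{algorithmic}
\end{algorithm}

\textbf{The masked game.} There are $k$ players, each with action set $\V^T$. At a pure profile $(y^1,\dots,y^k)$, draw $j_1,\dots,j_K$ independently and uniformly from $[k]$. The payoff of player $i$ is the probability that Algorithm~\ref{alg:mask} accepts $y^i$ with references $y^{j_1},\dots,y^{j_K}$. This defines a symmetric game with deterministic payoffs.

\subsection{Guarantee}

Let $\varphi_P(y)$ be the probability of accepting $y$ when the references are independent samples from $P$. Put $\beta=e^{-s\eps^2/32}$.

\begin{lemma}[Acceptance Gap]
\label{lem:gap}
For every distribution $P$ on $\V^T$:
\begin{enumerate}
\item \textbf{The population is rejected:} $\E_{y\sim P}\,\varphi_P(y)\le(1+\eps/2)^{-T}+\beta$.
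\item \textbf{Best responses are accepted:} If $\reg(\mu_t)>\eps$ for every $t$, some sequence $y^*$ has $\varphi_P(y^*)\ge1-T\beta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Finite Population]
\label{lem:finite}
Let $x$ be any mixed profile of the masked game, and let $P=\frac1k\sum_jx_j$. For every player $i$ and sequence $y$,
\[
|u_i(y,x_{-i})-\varphi_P(y)|\le K^2/k.
\]
\end{lemma}

Thus, unless some $\mu_t$ solves the two-player game, one player earns almost $0$ and could earn almost $1$. Appendix~\ref{app:players} chooses the parameters.

\section{Masking with a Fixed Number of Actions}
\label{sec:few}

The masked game uses more actions as its regret approaches $1$. To reach $1-1/m-\gamma$ with only $m$ actions, we would like to pay for exactly one action, chosen among those played with probability below $1/m+\gamma/2$. No continuous rule can always make such a choice. We give a continuous rule that fails for most teams only when it has found an approximate fixed point of $f$.

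\subsection{The Iterated Mask}

There are $N$ teams of $\kappa$ players. Let $x=(x_i)_{i\in[N]}$, where $x_i$ is a distribution on $[m]$. Set $\theta=\eps/12$ and $T=\lceil4m/\eps^2\rceil$. Start from the soft mask
\begin{equation}
\label{eq:init}
v^1_{ia}=\clip\Big(1-\tfrac2\gamma\big(x_{ia}-\tfrac1m\big)\Big).
\end{equation}
It equals $1$ if $x_{ia}\le1/m$, and $0$ if $x_{ia}\ge1/m+\gamma/2$. Let $h(v)=\min(1,4v,4(1-v))$. For $t=1,\dots,T$, define
\begin{align}
p^t_i&=\clip\bigg(3\cdot\frac{\sum_ah(v^t_{ia})\,v^t_{ia}}{\max\big(1,\sum_ah(v^t_{ia})\big)}-1\bigg),
\qquad\tau^t_i=\frac{1+f_i(p^t)}3,\label{eq:read}\\
v^{t+1}_{ia}&=\clip\Big(\frac12+\frac{v^t_{ia}-\tau^t_i}{2\theta}\Big).\label{eq:round}
\end{align}
In words, the fractional mask entries propose a point $p^t$, and $f(p^t)$ supplies the thresholds at which they are rounded. Finally, reward the first unmasked action:
\begin{equation}
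\label{eq:reward}
g_{ia}(x)=v^{T+1}_{ia}\prod_{b<a}\big(1-v^{T+1}_{ib}\big).
\end{equation}

\textbf{The team game.} At a pure profile, let $\widehat x_i$ be the empirical distribution of actions in team $i$. A member of team $i$ who plays $a$ receives $g_{ia}(\widehat x)\in[0,1]$.

\subsection{Guarantee}

Call team $i$ \emph{resolved at $x$} if $v_i^{T+1}\in\{0,1\}^m$.

\begin{lemma}[Dichotomy]
\label{lem:dichotomy}
For every $x$ and every team $i$:
\begin{enumerate}
\item If $i$ is resolved, $g_i(x)$ is the indicator vector of an action $a^*$ with $x_{ia^*}<1/m+\gamma/2$.
\item If $i$ is not resolved, $|p^t_i-f_i(p^t)|\le3\theta$ for all but at most $m-1$ values of $t\in[T]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Dimension-Free Sensitivity]
\label{lem:lipschitz}
The map $g$ is $\Lambda$-Lipschitz in Euclidean norm, for some $\Lambda\ge1$ depending only on $m,\gamma,\eps,L$.
\end{lemma}

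A resolved team contains a player of large regret, unless sampling noise changes that team's rewards. The second lemma shows that noise does this to few teams. In an equilibrium, most teams are therefore unresolved, and some $p^t$ is an approximate fixed point. The details are in Appendix~\ref{app:actions}.

\section{Conclusion}

A payoff that depends on the worst token of a sequence turns a small regret into an almost maximal one. Under ETH for PPAD, the deterioration of equilibrium algorithms with the number of players is therefore unavoidable, and its rate is polynomial. With $m$ actions, no algorithm making subexponentially many queries beats uniform play by a constant. Two matters are not settled here. Our exponent $c$ is proportional to the constant in Fact~\ref{fact:bimatrix}, and we do not know whether it can be raised to $1$. The exact threshold for graphical games with a fixed $m\ge3$ relies on Hypothesis~\ref{hyp:pcp}.

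\appendix

\section{Proofs of the Lemmas}

\subsection{Sampling (Lemma~\ref{lem:sampling})}

Condition on $Y=y$ and average over $Y'$ and $Z$. The first sequence is selected with probability
\[
\tfrac12\big(1+U(y_t,\mu_t)-U(\mu_t,\mu_t)\big)=\tfrac12\rho_t(y).
\]
The second sequence is selected with probability $\frac12(1+U(Y'_t,Z_t)-U(Y_t,Z_t))$, whose mean given $Y'=y$ is also $\frac12\rho_t(y)$. The output therefore equals $y$ with probability $P_t(y)\rho_t(y)$. Running the procedure recursively on disjoint samples, with independent coins, gives the count $3^{t-1}$. \qed

\subsection{Acceptance Gap (Lemma~\ref{lem:gap})}

Fix $y$. By Lemma~\ref{lem:sampling}, $\widehat A_t$ is an average of $s$ independent variables in $[-1,1]$ with mean $A_t(y_t)$. Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeffding}
\Pr\big[\widehat A_t\ge A_t(y_t)+\eps/4\big]\le\beta,\qquad
\Pr\big[\widehat A_t\le A_t(y_t)-\eps/4\big]\le\beta.
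\end{equation}

\textbf{Part 1.} Let $H=\{y:A_t(y_t)\ge\eps/2\text{ for all }t\}$. By~\eqref{eq:update},
\[
1\ge P_{T+1}(H)=\sum_{y\in H}P(y)\prod_{t=1}^T\rho_t(y)\ge(1+\eps/2)^T\,P(H).
\]
If $y\notin H$, fix a position with $A_t(y_t)<\eps/2$. Acceptance requires $\widehat A_t\ge3\eps/4$, so $\varphi_P(y)\le\beta$ by~\eqref{eq:hoeffding}. Hence $\E_P\,\varphi_P\le P(H)+\beta\le(1+\eps/2)^{-T}+\beta$.

\textbf{Part 2.} Choose each $y^*_t$ to maximize $A_t$, so that $A_t(y^*_t)>\eps$. By~\eqref{eq:hoeffding}, each position fails with probability at most $\beta$. A union bound over the $T$ positions finishes the proof. \qed

\subsection{Finite Population (Lemma~\ref{lem:finite})}

Compare two experiments that use the same indices $j_1,\dots,j_K$. In the first, $y^i=y$, the other actions $y^j\sim x_j$ are independent, and reference $\ell$ is $y^{j_\ell}$. The acceptance probability is $u_i(y,x_{-i})$. In the second, reference $\ell$ is a fresh draw from $x_{j_\ell}$. After averaging over the indices, these references are independent with law $P$, so the acceptance probability is $\varphi_P(y)$.

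Conditional on any tuple of distinct indices that avoids $i$, the references have the same law in both experiments. The remaining tuples have total probability at most $\big(K+\binom K2\big)/k\le K^2/k$. \qed

\subsection{Dichotomy (Lemma~\ref{lem:dichotomy})}

We have $\tau^t_i\in[1/3,2/3]$ and $\theta\le1/12$. Hence~\eqref{eq:round} maps $0$ to $0$ and $1$ to $1$. Moreover, $v^{t+1}_{ia}\in(0,1)$ if and only if $|v^t_{ia}-\tau^t_i|<\theta$.

\textbf{Part 1.} Some action $a$ has $x_{ia}\le1/m$. For this action $v^1_{ia}=1$, and so $v^{T+1}_{ia}=1$. Let $a^*$ be the first action with $v^{T+1}_{ia^*}=1$. Since the team is resolved, \eqref{eq:reward} makes $g_i(x)$ the indicator of $a^*$. Zeros are preserved, so $v^1_{ia^*}>0$. By~\eqref{eq:init}, this means $x_{ia^*}<1/m+\gamma/2$.

\textbf{Part 2.} Let $F_t=\{a:0<v^t_{ia}<1\}$. Then
\[
[m]\supseteq F_1\supseteq\dots\supseteq F_{T+1}\ne\emptyset,
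\]
so $F_{t+1}\ne F_t$ for at most $m-1$ values of $t$. Take any other $t$. Every $a\in F_t$ satisfies $|v^t_{ia}-\tau^t_i|<\theta$. In particular $v^t_{ia}\in[1/4,3/4]$, so $h(v^t_{ia})=1$. Every $a\notin F_t$ has $h(v^t_{ia})=0$. The fraction in~\eqref{eq:read} is therefore the average of $v^t_{ia}$ over the nonempty set $F_t$, and it lies within $\theta$ of $\tau^t_i$. Since $\clip$ is $1$-Lipschitz and $\clip(3\tau^t_i-1)=f_i(p^t)$, we get $|p^t_i-f_i(p^t)|\le3\theta$. \qed

\subsection{Dimension-Free Sensitivity (Lemma~\ref{lem:lipschitz})}

Consider the four single-team maps
\[
x_i\mapsto v^1_i,\qquad v^t_i\mapsto p^t_i,\qquad
(v^t_i,\tau^t_i)\mapsto v^{t+1}_i,\qquad v^{T+1}_i\mapsto g_i.
\]
They are built from bounded Lipschitz functions by sums, products, minima, maxima, and one division by a quantity that is at least $1$. So they have a common Lipschitz constant $B=B(m,\gamma,\eps)\ge1$. Applying a $B$-Lipschitz map to each of $N$ blocks is again $B$-Lipschitz, as one sees by summing squares. The map $p^t\mapsto\tau^t$ is $(L/3)$-Lipschitz. Hence $v^t\mapsto v^{t+1}$ is $B(1+LB)$-Lipschitz, and we may take $\Lambda=B^2\big(B(1+LB)\big)^T$. \qed

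\section{Proofs of the Main Theorems}

\subsection{Amplification with $k$ Players (Theorem~\ref{thm:players})}
\label{app:players}

\textbf{Step 1: Parameters.} Set
\[
T=\big\lfloor\tfrac14\log_3k\big\rfloor,\qquad s=\big\lceil32\eps^{-2}\ln k\big\rceil.
\]
Then $\beta\le1/k$ and $K^2/k\le s^2/\sqrt k$. By concavity, $\ln(1+\eps/2)\ge\eps\ln(3/2)$. Since $\ln(3/2)/(4\ln3)>1/11$, we obtain $(1+\eps/2)^{-T}\le\frac32k^{-\eps/11}$. Thus, for all $k\ge k_0(\eps)$, we have $T\ge1$ and
\begin{equation}
\label{eq:eta}
\eta:=(1+\eps/2)^{-T}+(T+1)\beta+2K^2/k\ <\ k^{-\eps/12}.
\end{equation}

\textbf{Step 2: Decoding.} Let $x$ be a $(1-k^{-\eps/12})$-NE of the masked game. Put $P=\frac1k\sum_jx_j$, and form $\mu_1,\dots,\mu_T$ by~\eqref{eq:update}. Lemmas~\ref{lem:finite} and~\ref{lem:gap} give
\[
\frac1k\sum_{i=1}^ku_i(x)\le\E_P\,\varphi_P+\frac{K^2}k\le(1+\eps/2)^{-T}+\beta+\frac{K^2}k.
\]
Fix a player $i$ whose payoff is at most this average. Suppose that $\reg(\mu_t)>\eps$ for every $t$. The same lemmas give a sequence $y^*$ with
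\[
u_i(y^*,x_{-i})\ge1-T\beta-K^2/k.
\]
Then $\reg_i(x)\ge1-\eta>1-k^{-\eps/12}$ by~\eqref{eq:eta}, a contradiction. So some $\mu_t$ has $\reg(\mu_t)\le\eps$, and its marginals form a $2\eps$-NE of $(R,C)$.

\textbf{Step 3: Running time.} For fixed $k$ and $\eps$, the numbers $T,s,K$ are constants. The game has $q^{2T}$ actions per player and $kq^{2Tk}$ payoff entries. Each entry is a sum over $k^K$ index tuples and at most $2^K$ outcomes of the samplers' choices. It can therefore be computed exactly with a constant number of rational operations and comparisons. Decoding performs $T$ updates of a vector of length $q^{2T}$ and checks each $\mu_t$. Since $T$ is constant, all numbers have polynomial bit length. \qed

\subsection{Amplification with $m$ Actions (Theorem~\ref{thm:actions})}
\label{app:actions}

Use the team game with $\kappa=\lceil256\Lambda^2/(\gamma\eps)^2\rceil$. Computing $g(\widehat x)$ takes $T$ evaluations of $f$, which proves Part 1. Under the assumption of Part 3, induction shows that $v^{t+1}_i$ depends only on teams within distance $t$ of $i$. There are at most $(D+1)^T$ teams within distance $T$, which proves Part 3.

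For Part 2, fix a $(1-1/m-\gamma)$-NE. Let $x_i$ be the average of the mixed strategies in team $i$, and run~\eqref{eq:init}--\eqref{eq:reward} at $x$. Let $\widehat x$ be the random empirical distribution generated by the equilibrium.

\textbf{Step 1: Sampling noise.} The vector $\widehat x_i$ is an average of $\kappa$ independent random unit vectors and has mean $x_i$. So $\E\|\widehat x_i-x_i\|^2\le1/\kappa$. Put $e_i=\E\|g_i(\widehat x)-g_i(x)\|$. By Jensen's inequality and Lemma~\ref{lem:lipschitz},
\begin{equation}
\label{eq:noise}
\sum_{i=1}^Ne_i^2\le\E\|g(\widehat x)-g(x)\|^2\le\Lambda^2N/\kappa.
\end{equation}
A change in one player's action moves $\widehat x$ by at most $\sqrt2/\kappa$. It therefore moves each entry of $g(\widehat x)$ by at most $\sqrt2\Lambda/\kappa\le\gamma/4$.

\textbf{Step 2: Few teams are resolved.} Let team $i$ be resolved at $x$, with $a^*$ as in Lemma~\ref{lem:dichotomy}. Some member plays $a^*$ with probability at most $x_{ia^*}<1/m+\gamma/2$. This member earns at most $1/m+\gamma/2+e_i$. By deviating to $a^*$, the member would earn at least $1-e_i-\gamma/4$. The equilibrium condition gives
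\[
1-\frac1m-\frac{3\gamma}4-2e_i\le1-\frac1m-\gamma,
\]
so $e_i\ge\gamma/8$. By~\eqref{eq:noise}, the fraction of resolved teams is at most $64\Lambda^2/(\kappa\gamma^2)\le\eps^2/4$.

\textbf{Step 3: Averaging over rounds.} We always have $|p^t_i-f_i(p^t)|\le1$. Use this bound for resolved teams and for the exceptional rounds of unresolved teams. Use Lemma~\ref{lem:dichotomy} for all other pairs $(i,t)$. Then
\[
\frac1{NT}\sum_{t=1}^T\|p^t-f(p^t)\|^2
\le\frac{\eps^2}4+\frac{m-1}T+9\theta^2
\le\frac{\eps^2}4+\frac{\eps^2}4+\frac{\eps^2}{16}<\eps^2.
\]
The point $p^t$ with the smallest residual satisfies $\|f(p^t)-p^t\|\le\eps\sqrt N$. Finding it uses only the $T$ evaluations made at $x$. \qed

\subsection{Thresholds (Theorem~\ref{thm:thresholds})}

\textbf{Part 1.} The upper bound is the polynomial-time $(1-1/k)$-NE algorithm of \citet{bgr} and \citet{hrs}. For the lower bound, apply Theorem~\ref{thm:players} with a rational $\eps\in(0,\min(1,\eps_0/2)]$, and put $c=\eps/12$. For fixed $k$, the reduction runs in polynomial time and produces $m=q^{2T}$ actions, so $\log m=\Theta(\log q)$. Fact~\ref{fact:bimatrix} then gives the time bound $m^{\log^{1-o(1)}m}$. A $k$-player normal-form game is a graphical game on the complete graph, with the same input size. For any constant regret below $1$, a sufficiently large fixed $k$ makes $1-k^{-c}$ exceed it. This proves the claim about graphical games.

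\textbf{Part 2.} Decreasing $\gamma$ only strengthens the claim, so assume it is rational. Apply Theorem~\ref{thm:actions} to the maps of Fact~\ref{fact:brouwer}, with a positive rational $\eps\le\min(1,\eps_1)$ and $N=\lfloor n/\kappa\rfloor$. Pad the game to $n$ players with players who have constant payoff and affect nobody. An algorithm making $Q$ payoff queries then finds an approximate fixed point with $T(Q+1)$ queries to $f$. Since $T$ and $\kappa$ are constants, $Q=2^{\Omega(n)}$. Uniform play gives the upper bound.

\textbf{Part 3.} Again assume that $\gamma$ is rational. Take an $N$-player game from Hypothesis~\ref{hyp:pcp}, with actions $\{0,1\}$, and let $p_i$ be the probability of action $1$. Define
\[
\Delta_i(p)=u_i(1,p_{-i})-u_i(0,p_{-i}),\qquad f_i(p)=\clip\big(p_i+\Delta_i(p)\big).
\]
The Jacobian of $\Delta$ has entries of magnitude at most $2$, with at most $D$ nonzero entries in each row and column. Its operator norm is at most $2D$, so $f$ is $(1+2D)$-Lipschitz. If $\Delta_i\ge0$, then
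\[
\reg_i(p)=(1-p_i)\Delta_i\le\min(1-p_i,\Delta_i)=|f_i(p)-p_i|.
\]
The case $\Delta_i<0$ is symmetric. Hence $\|f(p)-p\|\le\eps\sqrt N$ implies that at most an $\eps^2/\eps_2^2$ fraction of the players have regret above $\eps_2$.

Apply Theorem~\ref{thm:actions} with a positive rational $\eps\le\min(1,\eps_2\sqrt\delta)$. The resulting game has $m$ actions and constant degree, so each payoff table has a constant number of entries. The entries and the decoded point are computed by rational arithmetic of constant depth. The reduction therefore runs in polynomial time, and every $(1-1/m-\gamma)$-NE yields a solution of the problem in Hypothesis~\ref{hyp:pcp}. \qed

\end{document}
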